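# Sorting by Average Rank: A Short Proof that Complete Decomposability Characterizes Partial Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Riffle independent models represent a distribution over rankings as a product of small factors arranged in a hierarchy. Such a model can be conditioned one factor at a time whenever the observation factors along the same hierarchy. Huang, Kapoor, and Guestrin proved that the observations which factor along *every* hierarchy are exactly the partial rankings. Their proof uses two closure operators, the lattice of partial rankings, and the analysis of a merging algorithm.

In this paper, we give a short and self-contained proof which needs none of these tools. The idea is to score each item by its average rank over the observation. Inspecting one pair of items at a time then shows that the observation is precisely the set of rankings sorted by this score. Scores also give a one-paragraph proof of the other direction. Finally, we recover the extension of the theorem to general likelihood functions, in the form of an exact classification.

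## 1. Conditioning on Ranking Data: One Theorem, Two Directions

A distribution over the rankings of $n$ items has $n!$ entries, so models of ballots and preferences must rely on structure. *Riffled independence* (Huang & Guestrin, 2009, 2012) supplies one kind of structure: two groups of items are ranked separately and then shuffled together, and each group may be subdivided in the same way. For inference, one would like to know which observations leave this structure intact.

Huang, Kapoor, and Guestrin (2012), whom we cite as HKG, answered this question in their main result (Theorems 19 and 21): *an observation factors along every hierarchy if and only if it is a partial ranking*, that is, a ranking with ties.

The harder direction starts from factorization properties alone and must produce the groups of tied items. HKG build these groups by repeated merging, and verify that no merge leads outside the observation. We instead write the groups down at the outset. Regard the rankings in the observation as ballots in an election, and tie two items when they have the same average rank.

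This paper makes the following contributions:

- We show that partial rankings factor along every hierarchy, using only the fact that a list of numbers has a unique sorted form (Theorem 7).
- We prove the converse with a single averaging step (Theorem 8). The proof gives a formula for the partial ranking, and uses only the factorizations which separate two items from the rest.
- We determine all likelihood functions which factor along every hierarchy (Theorem 10).

No result of HKG is assumed. Section 5 identifies the ideas that we retain from their work.

## 2. Riffled Independence for Rankings

We follow the notation of HKG. A *ranking* of a set $\Omega$ of $n\ge 1$ items is a bijection $\sigma:\Omega\to\{1,\dots,n\}$, displayed as $\sigma^{-1}(1)|\dots|\sigma^{-1}(n)$. It places $i$ *before* $j$ if $\sigma(i)<\sigma(j)$. We write $S_\Omega$ for the set of rankings, $\sigma^{ij}$ for the ranking obtained from $\sigma$ by exchanging the ranks of items $i$ and $j$, and $\delta_X$ for the indicator function of a set $X$.

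**Definition 1** (Relative rankings and interleavings). For $A\subseteq\Omega$, the *relative ranking* $\phi_A(\sigma)\in S_A$ lists the items of $A$ in the order in which $\sigma$ lists them. A *split* is a partition $(A,B)$ of $\Omega$ into two nonempty sets. The *interleaving* $\tau_{AB}(\sigma)$ records, for each rank, whether $\sigma$ fills it from $A$ or from $B$.

**Example 2.** *Split four drinks into $A=\{Coffee, Tea\}$ and $B=\{Juice, Milk\}$. For $\sigma=Tea|Milk|Juice|Coffee$, we have $\phi_A(\sigma)=Tea|Coffee$, $\phi_B(\sigma)=Milk|Juice$, and $\tau_{AB}(\sigma)=A|B|B|A$.*

**Definition 3** (Riffled independence). Let $h$ be a nonnegative function on $S_\Omega$ which is not identically zero. We say that $h$ *factors across* the split $(A,B)$ if there are nonnegative functions $m,f,g$ such that, for all $\sigma$,

$$h(\sigma)=m(\tau_{AB}(\sigma))\cdot f(\phi_A(\sigma))\cdot g(\phi_B(\sigma)). \tag{2.1}$$

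Each choice of an interleaving and two relative rankings comes from exactly one ranking, so the total mass of $h$ is the product of the total masses of $m$, $f$ and $g$. Normalizing all four functions therefore gives the usual definition, in which they are probability distributions.

**Definition 4** (Hierarchies). A *hierarchy* over $\Omega$ is either a *leaf*, or a split $(A,B)$ together with hierarchies $H_A$ over $A$ and $H_B$ over $B$. Every $h$ *factors along* a leaf. In the second case, $h$ factors along the hierarchy if Equation 2.1 holds with $f$ factoring along $H_A$ and $g$ factoring along $H_B$.

## 3. Complete Decomposability

A *subset observation*, or simply an *observation*, is a nonempty set $\mathcal O\subseteq S_\Omega$. Conditioning a prior $h$ on $\mathcal O$ means normalizing the product $h\cdot\delta_{\mathcal O}$. If $h$ and $\delta_{\mathcal O}$ factor along the same hierarchy, then this product can be formed by multiplying corresponding factors. The observations of interest are those for which this works whatever hierarchy the prior uses.

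**Definition 5** (Complete and pairwise decomposability). A function $h$ as in Definition 3 is *completely decomposable* if it factors along every hierarchy over $\Omega$. It is *pairwise decomposable* if it factors across every split $(A,B)$ with $|A|=2$. An observation $\mathcal O$ has either property when $\delta_{\mathcal O}$ has it.

A split with two leaves is a hierarchy, so complete decomposability implies pairwise decomposability.

## 4. Partial Rankings as Sorted Lists

In this section we prove both directions of the characterization. Both proofs describe a partial ranking by assigning scores to items.

**Definition 6** (Partial ranking). Let $\Omega_1,\dots,\Omega_r$ be nonempty sets, called *blocks*, which partition $\Omega$. The *partial ranking* $\Omega_1|\dots|\Omega_r$ is the set of rankings which place all of $\Omega_a$ before all of $\Omega_b$ whenever $a<b$. Items in the same block are *tied*.

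Two members of a partial ranking differ only by permutations within blocks. Hence any member can be reached from any other by a sequence of exchanges of tied items.

**Scores.** Given scores $s:\Omega\to\mathbb R$ and a nonempty set $X\subseteq\Omega$, define the set of *sorted* rankings of $X$ by

$$\mathrm{SORT}_s(X)=\{\sigma\in S_X:\ \sigma(i)<\sigma(j)\text{ for all } i,j\in X \text{ with } s(i)<s(j)\}.$$

These are the rankings along which the scores are nondecreasing. They form the partial ranking of $X$ whose blocks are the level sets of $s$, in increasing order of score. Conversely, every partial ranking has this form, since we can give score $a$ to the items of $\Omega_a$.

**Theorem 7** (HKG, Theorem 19). *If $\mathcal O$ is a partial ranking, then $\mathcal O$ is completely decomposable.*

*Proof.* Write $\mathcal O=\mathrm{SORT}_s(\Omega)$. A leaf imposes no condition, so consider a hierarchy whose top split is $(A,B)$. List the scores of the items of $A$ in nondecreasing order, with repetitions, and do the same for $B$. Let $M$ be the set of interleavings which merge these two lists into a nondecreasing list. We claim that

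$$\delta_{\mathcal O}(\sigma)=\delta_M(\tau_{AB}(\sigma))\cdot\delta_{\mathrm{SORT}_s(A)}(\phi_A(\sigma))\cdot\delta_{\mathrm{SORT}_s(B)}(\phi_B(\sigma)). \tag{4.1}$$

If either relative ranking is unsorted, then so is $\sigma$, and both sides vanish. If both are sorted, then their scores form the two lists above, so $\sigma$ is sorted exactly when $\tau_{AB}(\sigma)\in M$. This proves Equation 4.1. Its last two factors are indicators of partial rankings of fewer items, so they factor along $H_A$ and $H_B$ by induction on $n$. $\square$

### 4.1 The Impossibility Result

For the converse we need to find scores, and the average ranks will serve.

**Theorem 8** (Converse of Theorem 7; cf. HKG, Theorem 21). *Let $\mathcal O$ be a completely decomposable observation, or merely a pairwise decomposable one. Then $\mathcal O$ is the partial ranking $\mathrm{SORT}_\mu(\Omega)$, where*

$$\mu(i)=\frac1{|\mathcal O|}\sum_{\sigma\in\mathcal O}\sigma(i).$$

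*Proof.* Call a pair of distinct items $i,j$ *unanimous* if all members of $\mathcal O$ order them in the same way, and *exchangeable* if $\sigma^{ij}\in\mathcal O$ for every $\sigma\in\mathcal O$.

We first check that a pair which is not unanimous is exchangeable. For $n=2$ this is clear, as $\mathcal O$ then contains both rankings. For $n>2$, factor $\delta_{\mathcal O}$ as in Equation 2.1 with $A=\{i,j\}$. Both orders of $A$ occur in $\mathcal O$, so $f(i|j)>0$ and $f(j|i)>0$. Exchanging $i$ and $j$ changes neither $\tau_{AB}$ nor $\phi_B$. Thus $\delta_{\mathcal O}(\sigma)>0$ implies $\delta_{\mathcal O}(\sigma^{ij})>0$.

Now compare averages. In a unanimous pair, the earlier item has strictly smaller average rank. In an exchangeable pair, the two averages are equal, because $\sigma\mapsto\sigma^{ij}$ is a bijection of $\mathcal O$ which swaps the ranks of $i$ and $j$. Since every pair is of one of these two kinds, we conclude:

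- If $\mu(i)<\mu(j)$, then every member of $\mathcal O$ places $i$ before $j$.
- If $\mu(i)=\mu(j)$, then $i$ and $j$ are exchangeable.

The first statement says that $\mathcal O\subseteq\mathrm{SORT}_\mu(\Omega)$. The second says that $\mathcal O$ is closed under exchanges of items tied in $\mathrm{SORT}_\mu(\Omega)$. Starting from any member of $\mathcal O$, these exchanges reach all of $\mathrm{SORT}_\mu(\Omega)$, so the two sets are equal. $\square$

This completes the proof of the main theorem.

**Example 9.** *Let $\Omega=\{Coffee, Juice, Tea\}$.*

- *For the observation "Coffee comes first", the average ranks are $1$, $5/2$ and $5/2$. Sorting by them returns the observation as the partial ranking $Coffee\,|\,Juice, Tea$.*
- *For the observation "Coffee comes before Tea", the average ranks are $4/3$, $2$ and $8/3$. Coffee and Juice occur in both orders but have different averages. By the proof above, this observation cannot factor across the split with $A=\{Coffee, Juice\}$.*

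The second example illustrates what Theorem 8 means for inference. The uniform prior factors along every hierarchy, by Theorem 7 with a single block, and its posterior given $\mathcal O$ is proportional to $\delta_{\mathcal O}$. Unless $\mathcal O$ is a partial ranking, conditioning this prior already destroys the riffled independence between some pair of items and the remaining items.

### 4.2 From Subsets to Likelihood Functions

HKG also treat general likelihoods. They show that a completely decomposable function is supported on a partial ranking, and that it is constant there if no block has size two (their Section 5.3 and Theorem 41). The following classification contains both statements.

**Theorem 10.** *Let $h$ be a nonnegative function on $S_\Omega$ which is not identically zero. The following are equivalent.*

I. *$h$ is completely decomposable.*

II. *$h$ is pairwise decomposable.*

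III. *There are a constant $c>0$, a partial ranking $P$, and a positive function $w_D$ on $S_D$ for each two-item block $D$ of $P$, such that*

$$h(\sigma)=c\cdot\delta_P(\sigma)\prod_D w_D(\phi_D(\sigma)). \tag{4.2}$$

The proof is in Appendix A.

## 5. Related Work

**The original proof.** The characterization was stated in a conference paper (Huang, Kapoor, & Guestrin, 2011). The proof in the journal version, HKG, is the closest earlier work and the only earlier proof known to us.

Equation 4.1 is their factorization (Proposition 18), written in terms of scores. They verify it by counting items in rank sets and inducting over the blocks. Sorted lists make both steps unnecessary.

For the converse, HKG associate two closures with a set of rankings, one defined by partial rankings and one by completely decomposable observations, and prove that the two coincide. Their argument has four ingredients:

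1. the lattice of partial rankings from Lebanon and Mao (2008), in Lemmas 34–36;
2. an algorithm which merges blocks, with its correctness proof, in Algorithm 2 and Propositions 38–39;
3. the fact that a pair occurring in both orders is exchangeable, in Lemma 28;
4. a lemma on merging two blocks inside an observation, and an induction over the run of the algorithm, in Lemma 29 and Proposition 26.

We keep the third ingredient, which is reproved by their argument in the second paragraph of the proof of Theorem 8. The comparison of averages replaces the other three.

In Theorem 10, the implication from I to III can also be assembled from their Theorem 21, Lemma 42 and Theorem 43. The idea of tracking ratios of probabilities with the help of a third item is theirs (Proposition 45), and our appendix gives a condensed form of it.

**Scores and voting.** Describing a ranking with ties by numerical scores is classical, and ordering candidates by average rank is the voting rule of Borda (1784). We use two familiar properties of that rule: it respects unanimous preferences, and it treats the candidates symmetrically. Our contribution is to notice that these two properties, together with the exchange step, already prove the theorem.

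**Other independence structures.** Pérez (2026) expresses riffled independence through conditional independence in a class of graphical models for rankings. That work concerns the representation of models, and our arguments do not use it.

## 6. Conclusion

In a completely decomposable observation, every pair of items is either unanimous or exchangeable, and the average ranks reveal which. The observation is therefore the set of rankings sorted by average rank. Conversely, sortedness can be checked separately on two relative rankings and their interleaving. These two facts are enough to prove the correspondence between complete decomposability and partial rankings.

## Appendix A. Proof of Theorem 10

We noted after Definition 5 that I implies II.

*(II ⇒ III).* For $n\le2$, every $h$ has the form of Equation 4.2, so let $n\ge3$. Replacing each factor in Equation 2.1 by the indicator of its support shows that $P=\{\sigma:h(\sigma)>0\}$ is pairwise decomposable. By Theorem 8, $P$ is a partial ranking.

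For distinct tied items $i,j$, let $f_{\{i,j\}}$ be the factor $f$ in a factorization of $h$ with $A=\{i,j\}$. Both of its values are positive, since both orders occur in $P$. Setting $r_{ij}=f_{\{i,j\}}(j|i)/f_{\{i,j\}}(i|j)$, we have

$$h(\sigma^{ij})=r_{ij}\,h(\sigma)\qquad\text{whenever }\sigma(i)<\sigma(j). \tag{A.1}$$

Suppose that the block of $i$ and $j$ contains a third item $k$. Choose $\sigma\in P$ which ranks these items in the order $i|j|k$. The three exchanges

$$i|j|k\ \to\ j|i|k\ \to\ j|k|i\ \to\ k|j|i$$

have the same effect as the single exchange of $i$ and $k$. Equation A.1 gives $r_{ij}r_{ik}r_{jk}=r_{ik}$, and so $r_{ij}r_{jk}=1$. Rotating the roles of the three items gives $r_{jk}r_{ki}=1$ and $r_{ki}r_{ij}=1$. The first two of these equations yield $r_{ij}=r_{ki}$, and the third then yields $r_{ij}^2=1$. Hence $r_{ij}=1$.

Thus exchanges within blocks of size at least three leave $h$ unchanged. For each two-item block $D$, put $w_D=f_D$. By Equation A.1, exchanging the items of $D$ multiplies $h(\sigma)$ and $w_D(\phi_D(\sigma))$ by the same number. The quotient $h(\sigma)/\prod_D w_D(\phi_D(\sigma))$ is therefore unchanged by every exchange of tied items, so it is a positive constant on $P$. This is Equation 4.2.

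*(III ⇒ I).* We use induction on $n$. A leaf imposes no condition, so consider a hierarchy with top split $(A,B)$. Write $P=\mathrm{SORT}_s(\Omega)$, factor $\delta_P$ by Equation 4.1, and absorb $c$ into the interleaving factor. Each weight $w_D$ can be absorbed as well:

- If $D\subseteq A$, then $D$ is a block of $\mathrm{SORT}_s(A)$ and its order is determined by $\phi_A(\sigma)$. We absorb $w_D$ into the factor for $A$. The case $D\subseteq B$ is symmetric.
- Otherwise, $D$ has one item on each side. Throughout $P$ it occupies the same two ranks, so its order is determined by the letter of $\tau_{AB}(\sigma)$ at the first of them. We absorb $w_D$ into the interleaving factor as a positive function of that letter.

The resulting product equals $h$ on $P$, and both vanish off $P$. The factors for $A$ and $B$ again have the form of Equation 4.2, so they factor along $H_A$ and $H_B$ by induction. $\square$

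## References

Borda, J.-C. de (1784). Mémoire sur les élections au scrutin. *Histoire de l'Académie Royale des Sciences, année 1781*.

Huang, J., & Guestrin, C. (2009). Riffled independence for ranked data. In *Advances in Neural Information Processing Systems 22*.

Huang, J., & Guestrin, C. (2012). Uncovering the riffled independence structure of ranked data. *Electronic Journal of Statistics, 6*, 199–230.

Huang, J., Kapoor, A., & Guestrin, C. (2011). Efficient probabilistic inference with partial ranking queries. In *Conference on Uncertainty in Artificial Intelligence*. arXiv:1202.3734.

Huang, J., Kapoor, A., & Guestrin, C. (2012). Riffled independence for efficient inference with partial rankings. *Journal of Artificial Intelligence Research, 44*, 491–532. arXiv:1401.6421.

Lebanon, G., & Mao, Y. (2008). Non-parametric modeling of partially ranked data. *Journal of Machine Learning Research, 9*, 2401–2429.

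Pérez, A. (2026). Conditional independence and graphical models for rankings. arXiv:2611.04586.
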